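# Cayley's Problem in $n$ Variables: Global Convergence of Directional Newton and Quasi-Halley Methods

Claude

*Autonomous unpublished manuscript*

We determine exactly the starting points from which the Newton method along the gradient, with full steps, solves a single quadratic equation in $n$ real or complex unknowns. If the equation has a solution, the exceptional points form a proper real affine subspace, or there are none. For one complex unknown this is the theorem of Schröder and Cayley.

The real result is a special case of a theorem on all equations $P(\mathbf x)=Q(\mathbf y)$, where $P$ and $Q$ are differentiable convex functions of separate groups of variables. For these equations we find the exact domain of convergence of the Newton method and of a safeguarded quasi-Halley method. Examples show that convergence from almost every point can fail for real cubic polynomials, and for convex–concave functions with coupled variables.

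## 1. Introduction

Throughout, $\mathbf z$ is the current point of an iteration and $\mathbf z_+$ is its successor. The subscript $+$ also marks quantities evaluated at $\mathbf z_+$. The iterates are $\mathbf z^0,\mathbf z^1,\dots$, and we abbreviate $f(\mathbf z^k)$ to $f_k$, and similarly for other functions.

We study one equation in $n$ real or complex unknowns,

$$f(\mathbf z)=0. \tag{1}$$

Let $\mathbf g=\nabla f(\mathbf z)$ be the vector of partial derivatives. The shortest solution of the linearized equation is the *Newton step*

$$\mathbf u=-\frac{f(\mathbf z)}{\|\mathbf g\|^2}\,\overline{\mathbf g}, \tag{2}$$

where the conjugation is omitted in the real case. The *directional Newton method* along the gradient [8] is

$$\mathbf z_+:=\mathbf z+\mathbf u. \tag{3}$$

For real equations, Levin and Ben-Israel [7] introduced the *directional quasi-Halley method*

$$\mathbf z_+:=\mathbf z+\frac{\mathbf u}{1-r},\qquad r:=\frac{f(\mathbf z+\mathbf u)}{f(\mathbf z)}. \tag{4}$$

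It coincides with their directional Halley method when $f$ is quadratic. Since (4) has a pole at $r=1$, we use the *safeguarded quasi-Halley method*

$$\mathbf z_+:=\mathbf z+\frac{\mathbf u}{1-\hat r},\qquad \hat r:=\max\{-1,\min\{r,\tfrac13\}\}. \tag{5}$$

It needs no further evaluations, and agrees with (4) near a regular zero of a $C^2$ function. A zero is *regular* if the gradient does not vanish there.

A method *succeeds* from $\mathbf z^0$ if it reaches a zero in finitely many steps, or if all its steps are defined and the iterates converge to a zero.

The convergence theorems of [7], [8] and [1] are semilocal: they require the first step to be short in comparison with the curvature of $f$. The experiments in [7], however, start from one fixed point regardless of the equation. This raises the question of which starting points actually succeed. The following is known.

- For $n=1$ and a complex quadratic with distinct roots, (3) succeeds exactly off the perpendicular bisector of the roots. This is due to Schröder [14] and Cayley [3]. The proof conjugates (3) to the squaring map. For $n\ge2$ the map (3) is in general not holomorphic, and that proof is not available.
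- For a real convex $f$ that has a zero, (3) succeeds from every point where $f>0$. This is the theory of subgradient projections, see Polyak [11] and the survey [2].
- Without convexity, global convergence can be obtained by damping the step, assuming a positive lower bound on $\|\nabla f\|$; see Polyak and Tremba [12].
- In higher degree, attracting cycles occur for Newton's method [15] and for the Weierstrass method [13]. In one complex variable, no purely iterative rational method is generally convergent in degree four or more [9].

We know of no earlier description of the domain of convergence of (3) for indefinite real quadrics, or for complex quadrics with $n\ge2$. We find this domain in two settings:

- every complex quadratic equation, for the Newton method, see § 2, Theorem 1;
- every real equation $P(\mathbf x)=Q(\mathbf y)$ with $P,Q$ convex and differentiable, for both (3) and (5), see § 3, Theorem 2.

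The second class contains all real quadratic equations (§ 4). If $P$ and $Q$ are strongly convex with Lipschitz gradients, and one can solve the equation by moving only the variables of its larger side, there is a linear rate from the first step, independent of $n$ (§ 5). Limits of these results are shown in § 6.

The residual $|f|$ need not decrease in these iterations. Both proofs use instead a convex function $h$ whose curvature dominates that of $f$, and whose slope does not exceed that of $f$. The difference $h-|f|$ then never decreases. It serves as a global substitute for a Kantorovich majorant.

## 2. The Newton method for complex quadratic equations

We first record the local argument that finishes each proof.

**Lemma 1.** *Let $f$ be continuously differentiable, and let $\mathbf z^{k+1}=\mathbf z^k+\alpha_k\mathbf u^k$ with $|\alpha_k|\le\frac32$. Suppose that $f_k\to0$, that $\inf_k\|\mathbf g^k\|>0$, and that $|f_{k+1}|=O(|f_k|^s)$ with $s>1$. Then $\mathbf z^k$ converges to a regular zero $\mathbf z^*$, and $\|\mathbf z^{k+1}-\mathbf z^*\|=O(\|\mathbf z^k-\mathbf z^*\|^s)$.*

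*Proof.* Eventually $|f_k|$ is at least halved at each step, so $\sum_{j\ge k}\|\mathbf u^j\|=O(|f_k|)$. Hence the limit exists and $\|\mathbf z^k-\mathbf z^*\|=O(|f_k|)$. Also $|f_k|=O(\|\mathbf z^k-\mathbf z^*\|)$, since $f$ is locally Lipschitz. $\square$

The method (3) commutes with translations and unitary changes of variables. It is unchanged if $f$ is multiplied by a nonzero constant. By the Takagi factorization [6, § 4.4], every complex symmetric matrix is $U\Sigma U^T$, with $U$ unitary and $\Sigma$ diagonal and nonnegative. After completing squares, every nonconstant polynomial of degree at most two therefore takes one of the forms

$$f=\tfrac12\Big(\sum_{j\le m}a_jz_j^2-1\Big), \tag{6a}$$

$$f=\tfrac12\sum_{j\le m}a_jz_j^2, \tag{6b}$$

$$f=\tfrac12\sum_{j\le m}a_jz_j^2+z_{m+1}, \tag{6c}$$

with $a_1,\dots,a_m>0$. The generic case is (6a) with $m=n$.

**Theorem 1.** Let $f:\mathbb C^n\to\mathbb C$ have one of the forms (6a)–(6c). Then:

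- (a) In case (6a), the Newton method (3) succeeds from $\mathbf z^0$ if and only if $\operatorname{Re}z_j^0\ne0$ for some $j\le m$.
- (b) In cases (6b) and (6c), it succeeds from every point.
- (c) Whenever it succeeds, the convergence is at least quadratic, except possibly in case (6b) when $z_1^0,\dots,z_m^0$ lie on one real line through the origin of $\mathbb C$.

Variables on which $f$ does not depend never move. In cases (6a) and (6b) we may therefore assume $m=n$. Put $A=\operatorname{diag}(a_j)$ and

$$w:=\mathbf z^TA\mathbf z,\qquad \rho:=\overline{\mathbf z}^TA\mathbf z,\qquad \sigma:=\|\mathbf z\|^2,\qquad \lambda:=\rho-2|f|.$$

The triangle and Cauchy–Schwarz inequalities give

$$|w|\le\rho,\qquad \rho^2\le\sigma\|A\mathbf z\|^2. \tag{7}$$

If $f\neq0$ and $\mathbf z\ne\mathbf 0$, the Newton step satisfies

$$\mathbf u=-tA\overline{\mathbf z},\qquad t:=\frac{f}{\|A\mathbf z\|^2}=|t|e^{i\phi},\qquad \|\mathbf u\|^2=|t||f|,\qquad f_+=\tfrac12\mathbf u^TA\mathbf u. \tag{8}$$

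**Lemma 2.** *In cases (6a) and (6b), $\lambda_+\ge\lambda+\delta$, where*

$$\delta:=2|f|-2\operatorname{Re}\big(\bar t\,\mathbf z^TA^2\mathbf z\big)=4|t|\,\big\|A\operatorname{Im}(e^{-i\phi/2}\mathbf z)\big\|^2\ \ge 0. \tag{9}$$

*Proof.* Expanding the Hermitian form gives

$$\rho_+=\rho-2\operatorname{Re}\big(\bar t\,\mathbf z^TA^2\mathbf z\big)+\overline{\mathbf u}^TA\mathbf u.$$

By (8), $2|f_+|=|\mathbf u^TA\mathbf u|\le\overline{\mathbf u}^TA\mathbf u$. Subtracting gives the inequality, with the first expression for $\delta$.

For the second expression, write $e^{-i\phi/2}\mathbf z=\mathbf x+i\mathbf y$ with $\mathbf x,\mathbf y$ real. Then

$$|f|=|t|\big(\|A\mathbf x\|^2+\|A\mathbf y\|^2\big),\qquad \operatorname{Re}\big(\bar t\,\mathbf z^TA^2\mathbf z\big)=|t|\big(\|A\mathbf x\|^2-\|A\mathbf y\|^2\big).\qquad\square$$

*Proof of Theorem 1.* We may assume that no iterate is a zero. In all three cases $|f_+|\le\frac12a_{\max}\|\mathbf u\|^2$. By Lemma 1, quadratic convergence follows once we know that $f_k\to0$ and $\inf\|\mathbf g^k\|>0$.

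**Case (6a).** Here $w=1+2f$. If $\operatorname{Re}\mathbf z=\mathbf 0$, then $f\le-\frac12$ and $t$ is real, so $\operatorname{Re}\mathbf z_+=\mathbf 0$ whenever the step is defined. The method cannot succeed from such a point.

By (7),

$$\lambda=\rho-|w-1|\ge\rho-|w|-1\ge-1.$$

Equality holds only if $w=-\rho$, that is, only if $\operatorname{Re}\mathbf z=\mathbf 0$.

Now let $\operatorname{Re}\mathbf z^0\ne\mathbf 0$. By Lemma 2, $\lambda_k\ge\lambda_0>-1=\lambda(\mathbf 0)$, so all steps are defined. We shall use

$$\sigma_+-\sigma=-2\operatorname{Re}(t\bar w)+\|\mathbf u\|^2=-|t|\,(2\cos\phi+3|f|). \tag{10}$$

*Proof that $\lambda_k\ge0$ for large $k$.* Suppose instead that $\lambda_k<0$ for all $k$. Consider

$$K:=\{\mathbf z:\ \lambda_0\le\lambda\le0,\ |f|\le1\}.$$

This set is compact, since $\rho\le2$ on it. It does not contain $\mathbf 0$. It contains no zero of $f$, since $\lambda=\rho\ge1$ at a zero. Thus $\delta$ is continuous on $K$.

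If $\delta=0$, then $e^{-i\phi/2}\mathbf z$ is real by (9), so $w=\rho e^{i\phi}$. This gives

$$1=w-2f=(\rho-2|f|)e^{i\phi}=\lambda e^{i\phi}.$$

That is impossible on $K$, where $|\lambda|<1$. Hence $\delta$ has a positive minimum on $K$, and by Lemma 2 only finitely many iterates lie in $K$.

For all large $k$ we therefore have $|f|>1$ and $\rho<2|f|$. By (10),

$$\sigma_+-\sigma\le-|t||f|=-\frac{|f|^2}{\|A\mathbf z\|^2}\le-\frac{|f|^2}{a_{\max}\,\rho}\le-\frac1{2a_{\max}}.$$

This contradicts $\sigma\ge0$. So $\lambda_k\geq0$ for some $k$, and then for all later $k$.

*Proof of convergence.* Define

$$V(\mathbf z):=\operatorname{Re}\big(\mathbf z^TA^{-1}\mathbf z\big)-\tfrac12\sigma^2.$$

In one step, $\mathbf z^TA^{-1}\mathbf z$ changes by $-2t\sigma+t^2\bar w$. Moreover,

$$\operatorname{Re}(t^2\bar w)=|t|^2(\cos2\phi+2|f|\cos\phi),\qquad |w|^2=1+4|f|\cos\phi+4|f|^2.$$

Together with (10), these give

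$$\begin{aligned}
V_+-V&=3\sigma|t||f|+|t|^2\Big(\cos2\phi+2|f|\cos\phi-\tfrac12(2\cos\phi+3|f|)^2\Big)\\
&=|t|^2\Big(3\sigma\|A\mathbf z\|^2-|w|^2-\tfrac12|f|^2\Big).
\end{aligned} \tag{11}$$

When $\lambda\ge0$ we have $|f|\le\rho/2$, so (7) and (11) imply

$$V_+-V\ge\tfrac{15}8\,\sigma\|\mathbf u\|^2. \tag{12}$$

Also $\rho\ge2|f|$ and $\rho\ge|w|\ge1-2|f|$, so $\rho\ge\frac12$. Thus $\sigma$ and $\|\mathbf g\|$ are bounded away from zero.

Finally, $V\le\sigma/a_{\min}-\sigma^2/2$. Hence $V$ is bounded above, and tends to $-\infty$ as $\|\mathbf z\|\to\infty$. By (12) the iterates are bounded and $\sum\|\mathbf u^k\|^2<\infty$. Therefore $|f_k|=\|\mathbf u^k\|\,\|\mathbf g^k\|\to0$, and Lemma 1 applies.

**Case (6b).** Here $w=2f$, so $\sigma_+=\sigma-3\|\mathbf u\|^2$. The iterates are bounded and $f_k\to0$. If $\sigma_k\to0$, they converge to the zero $\mathbf 0$. Otherwise $\inf\|\mathbf g^k\|>0$, and Lemma 1 applies.

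If the $z_j^0$ do not lie on one real line through the origin, then $\lambda_0=\rho_0-|w_0|>0$. Lemma 2 gives $\rho_k\ge\lambda_0$, so the second alternative holds.

**Case (6c).** Write $\mathbf z=(\mathbf z',s)$ with $s=z_{m+1}$. Then $\|\mathbf g\|\ge1$ and $\mathbf u=-t(A\overline{\mathbf z'},1)$, where $t=f/\|\mathbf g\|^2$. In one step, $\|\mathbf z'\|^2+2|s|^2$ changes by

$$-4\operatorname{Re}(t\bar f)+|t|^2\big(\|A\mathbf z'\|^2+2\big)\le-2\|\mathbf u\|^2.$$

Again the iterates are bounded and $f_k\to0$, so Lemma 1 applies. $\square$

**Remark 1.** For $n=1$, the exceptional set in (a) is Cayley's bisector. In general it is a real affine subspace of real codimension $m$. For $m\ge2$ the domain of convergence is therefore connected.

## 3. The Newton and quasi-Halley methods for $P(\mathbf x)=Q(\mathbf y)$

Let $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, with $n_1+n_2=n\geq 1$, and let

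$$f(\mathbf z)=P(\mathbf x)-Q(\mathbf y),\qquad P,Q\ \text{convex and differentiable}. \tag{13}$$

We allow $n_1=0$ or $n_2=0$, in which case the corresponding function is a constant.

Both (3) and (5) have the form $\mathbf z_+=\mathbf z+\alpha\mathbf u$, where

$$\tfrac12\le\alpha\le\tfrac32,\qquad\text{and}\qquad \alpha(1-r)\le1\ \text{ whenever }\alpha>1. \tag{14}$$

We call such a step *admissible*. Define

$$\ell(\mathbf z):=\min\{P(\mathbf x),Q(\mathbf y)\}, \tag{15a}$$

$$C(\tau):=\{P\le\tau\}\times\{Q\le\tau\}, \tag{15b}$$

$$D(\mathbf z):=\operatorname{dist}\big(\mathbf z,\,C(\ell(\mathbf z))\big), \tag{15c}$$

with $D=\infty$ if the set is empty. If $f(\mathbf z)>0$, then $D$ is the distance from $\mathbf x$ to $\{P\le Q(\mathbf y)\}$. Thus $D$ is the distance to a solution when only the variables of the larger side may move.

The *exceptional set* is $E:=E_1\cup E_2$, where

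$$\begin{aligned}
E_1&:=\{(\mathbf x,\mathbf y):\ \mathbf y\text{ minimizes }Q,\text{ and }P>Q(\mathbf y)\text{ everywhere}\},\\
E_2&:=\{(\mathbf x,\mathbf y):\ \mathbf x\text{ minimizes }P,\text{ and }Q>P(\mathbf x)\text{ everywhere}\}.
\end{aligned} \tag{16}$$

**Theorem 2.** Let $f$ be given by (13), and let all steps be admissible. Then:

- (a) The iteration succeeds from $\mathbf z^0$ if and only if $\mathbf z^0\notin E$.
- (b) The limit is a regular zero, unless $\min P=\min Q=\ell(\mathbf z^0)$.
- (c) If $P,Q$ are $C^2$ and the limit is regular, the order of convergence is at least 2 for (3) and at least 3 for (5).
- (d) If $D_0<\infty$, then
$$\sum_k\|\mathbf u^k\|^2\le\tfrac43D_0^2,\qquad \|\mathbf z^k-\mathbf z^0\|\le6^{n+2}D_0\quad\text{for all }k.$$

Exchanging the two sides of the equation does not affect the iteration. We therefore state the next two lemmas for $f>0$ only. With $\mathbf p=\nabla P(\mathbf x)$ and $\mathbf q=\nabla Q(\mathbf y)$, the step is

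$$\mathbf x_+=\mathbf x-t\mathbf p,\qquad \mathbf y_+=\mathbf y+t\mathbf q,\qquad t:=\frac{\alpha f}{\|\mathbf p\|^2+\|\mathbf q\|^2}. \tag{17}$$

**Lemma 3.** *Let $\mathbf z\notin E$ and $f(\mathbf z)>0$. Then $\mathbf g\ne\mathbf 0$. Every admissible step satisfies $\mathbf z_+\notin E$, and*

$$\ell_+\ge\ell+t\|\mathbf q\|^2, \tag{18a}$$

$$\|\mathbf x_+-\mathbf x'\|^2\le\|\mathbf x-\mathbf x'\|^2-2t\big(P(\mathbf x)-P(\mathbf x')\big)+\tfrac32tf\quad\text{for all }\mathbf x', \tag{18b}$$

$$\|\mathbf u\|\le D,\qquad t\|\mathbf q\|\le\tfrac34D,\qquad D_+^2\le D^2-\tfrac34\|\mathbf u\|^2\qquad\text{if }D<\infty, \tag{18c}$$

$$D_+\le t\|\mathbf q\|\qquad\text{if }f_+<0. \tag{18d}$$

*Proof.* If $\mathbf g=\mathbf 0$, then $\mathbf x$ and $\mathbf y$ are minimizers, and $\mathbf z\in E_1$. So $\mathbf g\ne\mathbf 0$. Note that $\ell=Q(\mathbf y)$.

*Proof of (18a).* Convexity gives $Q(\mathbf y_+)\ge\ell+t\|\mathbf q\|^2$. If $\alpha\le1$, it also gives

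$$P(\mathbf x_+)\ge P(\mathbf x)-t\|\mathbf p\|^2=\ell+t\|\mathbf q\|^2+(1-\alpha)f\ge\ell+t\|\mathbf q\|^2.$$

If $\alpha>1$, let $(\tilde{\mathbf x},\tilde{\mathbf y})=\mathbf z+\mathbf u$. A convex function lies above the continuation of its chords, so

$$\begin{aligned}
P(\mathbf x_+)&\ge P(\mathbf x)+\alpha\big(P(\tilde{\mathbf x})-P(\mathbf x)\big)\\
&=\ell+\big(1-\alpha(1-r)\big)f+\alpha\big(Q(\tilde{\mathbf y})-Q(\mathbf y)\big)\\
&\ge\ell+t\|\mathbf q\|^2,\qquad\text{by (14) and the convexity of }Q.
\end{aligned}$$

*Proof of (18b).* Expand the square. Then use $\mathbf p\cdot(\mathbf x-\mathbf x')\ge P(\mathbf x)-P(\mathbf x')$ and $t\|\mathbf p\|^2\le\frac32f$.

*Proof of (18c).* Let $\hat{\mathbf x}$ be the point of $\{P\le\ell\}$ nearest to $\mathbf x$. Then

$$f\le\mathbf p\cdot(\mathbf x-\hat{\mathbf x})\le\|\mathbf p\|D.$$

The first two inequalities follow, since $2\|\mathbf p\|\|\mathbf q\|\le\|\mathbf g\|^2$. By (18a), the point $(\hat{\mathbf x},\mathbf y)$ lies in $C(\ell_+)$. Hence

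$$D_+^2\le\|\mathbf z_+-(\hat{\mathbf x},\mathbf y)\|^2\le D^2-2tf+t^2\|\mathbf g\|^2=D^2-\alpha(2-\alpha)\|\mathbf u\|^2,$$

and $\alpha(2-\alpha)\ge\frac34$.

*Proof of (18d).* If $f_+<0$, then $\ell_+=P(\mathbf x_+)\ge Q(\mathbf y)$ by (18a). So $(\mathbf x_+,\mathbf y)\in C(\ell_+)$, and this point is at distance $t\|\mathbf q\|$ from $\mathbf z_+$.

*Proof that $\mathbf z_+\notin E$.* Since $D=\infty$ on $E$, we may assume $D_+=\infty$. Then $D=\infty$ and $f_+>0$, by (18c) and (18d). As $\mathbf z\notin E_1$, we have $\mathbf q\ne\mathbf 0$. So $Q(\mathbf y_+)>Q(\mathbf y)$, and $\mathbf z_+\notin E_1$. Finally $f<0$ on $E_2$, so $\mathbf z_+\notin E_2$. $\square$

Inequality (18b) is the Fejér inequality of the convex theory [2]. It confines the variables of the larger side. The variables of the smaller side move uphill, and square summability of the steps does not keep them bounded. The next lemma does. Its use of the dimension is in the spirit of the length bounds for self-contracted curves [4].

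**Lemma 4.** *Suppose that $f_k>0$ for $a\le k<b$, where $b\le\infty$, and that $D_a<\infty$. Then*

$$\|\mathbf x^k-\mathbf x^a\|\le2D_a\quad(a\le k\le b,\ k<\infty),\qquad \sum_{a\le k<b}\|\mathbf y^{k+1}-\mathbf y^k\|\le6^{n+1}D_a.$$

*Proof.* On $[a,b)$, the values $Q_k=\ell_k$ are nondecreasing and the $D_k$ are nonincreasing. Fix $j\in[a,b)$, and let $\hat{\mathbf x}^j$ be the point of $\{P\le Q_j\}$ nearest to $\mathbf x^j$. For $j\le k<b$ we have $f_k\le P_k-Q_j$. So (18b) gives

$$\|\mathbf x^{k+1}-\hat{\mathbf x}^j\|^2\le\|\mathbf x^k-\hat{\mathbf x}^j\|^2-\tfrac12t_k(P_k-Q_j).$$

Therefore

$$\|\mathbf x^k-\hat{\mathbf x}^j\|\le D_j\quad(j\le k\le b),\qquad \sum_{j\le k<b}t_k(P_k-Q_j)\le2D_j^2. \tag{19}$$

Taking $j=a$ proves the first assertion.

Next we divide $[a,b)$ into blocks $[j_i,j_{i+1})$, with $j_0=a$. Let $j_{i+1}$ be the least $k\in(j_i,b)$ such that $Q_k\ge P_m$ for some $m\in[j_i,k)$. Call such an index $m_i$. If there is no such $k$, put $j_{i+1}=b$ and stop.

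*The path within one block.* Let the block begin at $j$. Any two of its indices $k,m$ satisfy $Q_k<P_m$. For $m<k$ this holds by construction, and for $m\ge k$ because $Q_k\le Q_m<P_m$.

Let $e$ be an index in the block, and put $\gamma=Q_e-Q_j$. By (18a) and (19),

$$\sum_{j\le k<e}t_k\|\mathbf q^k\|^2\le\gamma,\qquad \gamma\sum_{j\le k<e}t_k\le2D_j^2.$$

The Cauchy–Schwarz inequality gives $\sum_{j\le k<e}t_k\|\mathbf q^k\|\le\sqrt2D_j$. The last step of the block, if there is one, adds at most $\frac34D_j$ by (18c). So the path of $\mathbf y$ in this block has length at most $3D_j$.

*The decrease of $D$ over many blocks.* Put $N=6^n$. We claim that

$$D_{j_{i+N}}\le\tfrac12D_{j_i}\qquad\text{whenever }j_{i+N}<b. \tag{20}$$

For $i\le h<h'<i+N$ we have $P_{m_h}\le Q_{j_{h+1}}\le Q_{m_{h'}}$. By the definition of $D$,

$$\|\mathbf x^{m_{h'}}-\mathbf x^{m_h}\|\ge D_{m_{h'}}\ge D_{j_{i+N}}.$$

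By (19), these $N$ points lie in one ball of radius $D_{j_i}$. If (20) failed, the balls of radius $D_{j_i}/4$ around them would be disjoint, and would lie in a ball five times as large. Comparing volumes would give $N\le5^n$, a contradiction.

Hence the whole path of $\mathbf y$ has length at most $3\sum_iD_{j_i}\le6ND_a$. $\square$

*Proof of Theorem 2.* If $\mathbf z^0\in E_1$, then $\mathbf q=\mathbf 0$ and $\mathbf y$ never changes. The closed set $\mathbb R^{n_1}\times\{\mathbf y^0\}$ contains no zero, so the iteration cannot succeed. The same applies to $E_2$.

Now let $\mathbf z^0\notin E$. By Lemma 3, all steps are defined until a zero is reached, and $\ell_k$ is nondecreasing.

*Proof of (d).* The first bound follows by summing (18c). For the second, suppose $D_a<\infty$, and divide the indices $k\ge a$ into maximal runs on which $f_k$ has constant sign. By Lemma 4, a run that begins at $j$ moves the iterate by at most $(2+6^{n+1})D_j$. By (18c) and (18d), each change of sign multiplies $D$ by at most $\frac34$. Summing the geometric series gives

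$$\|\mathbf z^k-\mathbf z^a\|\le6^{n+2}D_a\qquad(k\ge a). \tag{21}$$

*Proof of (a) when some $D_a$ is finite.* We may assume that no iterate is a zero. The iterates, and hence the gradients, are bounded by (21). Since $\mathbf u^k\to\mathbf 0$, we get $f_k\to0$. Let $\mathbf z^*$ be a cluster point. Then $f(\mathbf z^*)=0$, and $\mathbf z^*\in C(\ell^*)$, where $\ell^*=\lim\ell_k$.

We show that $\operatorname{dist}(\mathbf z^*,C(\ell_k))\to0$. This is clear if $\ell^*=\ell_a$. Otherwise fix $\mathbf z'\in C(\ell_a)$. By convexity,

$$\mathbf z^*+\frac{\ell^*-\ell_k}{\ell^*-\ell_a}\,(\mathbf z'-\mathbf z^*)\in C(\ell_k)\qquad(k\geq a),$$

and these points tend to $\mathbf z^*$.

Thus $D_k\to0$ along a subsequence. By (21) the sequence $\mathbf z^k$ is Cauchy, so it converges to $\mathbf z^*$.

*Proof of (a) when all $D_k$ are infinite.* By (18d) the sign of $f_k$ is constant, say positive. Then $P>Q_k$ everywhere, so $Q_k$ is bounded above. Also $\mathbf q^0\ne\mathbf 0$, because $\mathbf z^0\notin E$.

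Monotonicity of $\nabla Q$ gives $(\mathbf q^{k+1}-\mathbf q^k)\cdot\mathbf q^k\ge0$. Hence $\|\mathbf q^k\|\ge\|\mathbf q^0\|$ for all $k$. By (18a), $\sum t_k\|\mathbf q^k\|^2<\infty$. It follows that $\sum t_k<\infty$ and that $\mathbf y^k$ converges.

For every $\mathbf x'$, (18b) gives

$$\|\mathbf x^{k+1}-\mathbf x'\|^2\le\|\mathbf x^k-\mathbf x'\|^2+2t_k\big(P(\mathbf x')-Q_0\big).$$

The last terms are summable, so $\|\mathbf x^k-\mathbf x'\|$ converges. In particular $\mathbf x^k$ is bounded. Taking $\mathbf x'$ to be a cluster point shows that $\mathbf x^k$ converges. Finally, $f_k\le2t_k\|\mathbf g^k\|^2\to0$.

*Proof of (b).* If $\nabla f(\mathbf z^*)=\mathbf 0$, then $\mathbf x^*$ and $\mathbf y^*$ are minimizers, and $\min P=\min Q=\ell(\mathbf z^*)$. This is the least value of $\ell$. Since $\ell_k$ is nondecreasing, it equals $\ell(\mathbf z^0)$.

*Proof of (c).* Let $M$ bound $\|f''\|$ near the limit. Taylor's formula gives $|f(\mathbf z+\mathbf u)|\le\frac M2\|\mathbf u\|^2$. For (3) this says $|f_+|=O(|f|^2)$.

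It also gives $r=O(|f|)$, so that eventually $\hat r=r$ in (5). Then $\alpha=1/(1-r)$ is the zero of the linear interpolant of $s\mapsto f(\mathbf z+s\mathbf u)$ at $s=0$ and $s=1$. The interpolation error formula yields

$$|f_+|\le\tfrac M2\|\mathbf u\|^2\,|\alpha(\alpha-1)|=\tfrac M2\|\mathbf u\|^2\alpha^2|r|=O(|f|^3).$$

Lemma 1 completes the proof. $\square$

**Remark 2.** The order of (4) was left open in [7]. In one variable (4) is the Newton–secant method, whose third order is classical [16]. The proof of (c) is that argument applied along the gradient line.

**Remark 3.** Suppose that $P,Q$ are real analytic and that $f$ has a zero. Then $E$ has measure zero. Indeed, if $E_1\neq\emptyset$, then $Q$ is nonconstant, and its minimizers form a null set; likewise for $E_2$. Both methods therefore succeed from almost every point. This covers, for instance, every solvable equation

$$\sum_j a_jz_j^{2m_j}=c\qquad\text{or}\qquad\sum_j a_je^{z_j}=c,$$

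with real coefficients of arbitrary signs and positive integers $m_j$.

**Remark 4.** The proof of success from every point outside $E$, and the proof of (d), apply unchanged to finite nondifferentiable convex $P,Q$, with arbitrary subgradients $\mathbf p,\mathbf q$.

## 4. Real quadratic equations

Let $f(\mathbf z)=\frac12\mathbf z^TA\mathbf z+\mathbf b^T\mathbf z+c$, with $A$ real symmetric. Let $W_{\rm pos}$ and $W_{\rm neg}$ be the spans of the eigenvectors of $A$ with positive and with negative eigenvalues.

**Corollary 1.** The following hold for both (3) and (5).

- (a) If $f$ has no critical point, or vanishes at its critical points, the method succeeds from every point.
- (b) If $\mathbf z^c$ is a critical point and $f(\mathbf z^c)<0$, the method succeeds if and only if $\mathbf z^0-\mathbf z^c$ is not orthogonal to $W_{\rm pos}$. If $f(\mathbf z^c)>0$, the same holds with $W_{\rm neg}$.
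- (c) The orders of convergence are at least 2 and 3 respectively, except possibly when $f(\mathbf z^c)=0$ and $\mathbf z^0-\mathbf z^c$ is orthogonal to $W_{\rm pos}$ or to $W_{\rm neg}$.

*Proof.* The methods commute with Euclidean motions. Taking $\mathbf x\in W_{\rm pos}\oplus\ker A$ and $\mathbf y\in W_{\rm neg}$ puts $f$ in the form (13).

If there is no critical point, then $\mathbf b$ has a nonzero component in $\ker A$. So $P$ is unbounded below, $E$ is empty, and every zero is regular.

Otherwise move $\mathbf z^c$ to the origin. Then $P=\frac12\mathbf x^TA\mathbf x+f(\mathbf z^c)$ and $Q=-\frac12\mathbf y^TA\mathbf y$. The assertions follow from (16) and Theorem 2. $\square$

In case (b), the equation has a real solution exactly when the relevant space, $W_{\rm pos}$ or $W_{\rm neg}$, is nonzero. So both methods solve every solvable real quadratic equation from almost every point.

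## 5. A global rate of convergence

**Theorem 3.** Let $P$ and $Q$ be $\mu$-strongly convex with $M$-Lipschitz gradients, and put $\kappa=M/\mu$. If $D_0<\infty$, then every admissible iteration satisfies

$$D_k^2\le\Big(1-\frac1{100\kappa}\Big)^kD_0^2,\qquad \|\mathbf z^k-\mathbf z^*\|\le300\,\kappa D_k. \tag{22}$$

*Proof.* Consider a step with $f>0$. Let $\hat{\mathbf x}$ be the point of $\{P\le\ell\}$ nearest to $\mathbf x$, and put $\hat{\mathbf p}=\nabla P(\hat{\mathbf x})$. Then $P(\hat{\mathbf x})=\ell$, and $\hat{\mathbf p}$ is a nonnegative multiple of $\mathbf x-\hat{\mathbf x}$. Hence

$$f=\|\hat{\mathbf p}\|D+B,\qquad B:=P(\mathbf x)-P(\hat{\mathbf x})-\hat{\mathbf p}\cdot(\mathbf x-\hat{\mathbf x}).$$

Strong convexity gives $B\ge\frac\mu2D^2$. Convexity and the Lipschitz condition give $B\ge\|\mathbf p-\hat{\mathbf p}\|^2/(2M)$, see [10, Theorem 2.1.5]. Taking the geometric mean of these two bounds, we obtain $f\ge D\|\mathbf p\|/(2\sqrt\kappa)$.

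We also have $f\le D\|\mathbf p\|$. With $\omega=\|\mathbf p\|^2/\|\mathbf g\|^2$, it follows that

$$\frac{\omega D^2}{4\kappa}\le\|\mathbf u\|^2\le\omega D^2.$$

If $\omega\ge\frac1{16}$, then (18c) gives $D_+^2\le\big(1-\frac3{256\kappa}\big)D^2$.

If $\omega<\frac1{16}$, then (18a) gives $\ell_+\ge\ell+\alpha(1-\omega)f\ge\ell+\frac{15}{32}f$. By convexity, $\big(\hat{\mathbf x}+\frac{15}{32}(\mathbf x-\hat{\mathbf x}),\,\mathbf y\big)$ lies in $C(\ell_+)$. Hence

$$D_+\le\tfrac{17}{32}D+\tfrac32\|\mathbf u\|\le\tfrac{29}{32}D.$$

In both cases $D_+^2\le(1-\frac1{100\kappa})D^2$. The second bound in (22) follows by summing $\|\mathbf z^{j+1}-\mathbf z^j\|\le\frac32D_j$ over $j\ge k$. $\square$

A rate of the form $1-\Theta(1/\kappa)$ is already the worst case for (3) when $Q$ is the constant $\min P$, see [5]. So passing from convex equations to (13) costs only a constant factor in this bound.

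## 6. Examples

For real $f$, let $\mathcal N(\mathbf z)=\mathbf z+\mathbf u$. Put $\mathbf e=\mathbf g/\|\mathbf g\|$ and $t=f/\|\mathbf g\|^2$. Differentiating (2) gives

$$\mathcal N'(\mathbf z)=I-\mathbf e\mathbf e^T-t\,(I-2\mathbf e\mathbf e^T)\,f''(\mathbf z). \tag{23}$$

**Example 1 (the variables must be separated).** Consider

$$f_\varepsilon(x,y)=19\sqrt{x^2+\varepsilon}-\sqrt{y^2+\varepsilon}+xy+109.$$

For $\varepsilon>0$ this function is real analytic, strictly convex in $x$ and strictly concave in $y$, and it has zeros. It differs from the form (13) only by the term $xy$.

For $\varepsilon=0$, at the point $(5,1)$ we have $f=208$, $\mathbf g=(20,4)$ and $t=\frac12$. So $\mathcal N(5,1)=(-5,-1)$. Since $f$ is even, $\pm(5,1)$ is a cycle, and $\mathcal N'$ is the same at both points. In the basis $(5,1)/\sqrt{26}$, $(-1,5)/\sqrt{26}$, formula (23) gives

$$\mathcal N'=\frac1{26}\begin{pmatrix}5&12\\-12&31\end{pmatrix},$$

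with eigenvalues $\frac12$ and $\frac{23}{26}$. The cycle is attracting, and so it persists for small $\varepsilon>0$. The Newton method then fails on an open set of starting points.

**Example 2 (degree three).** We extend the classical cubic example, see [13], to $\mathbb R^n$:

$$f(\mathbf z)=z_1^3-2z_1+2+\tfrac12\sum_{j\ge2}z_j^2.$$

The points $\mathbf 0$ and $(1,0,\dots,0)$ form a cycle of (3). By (23), the derivatives there are $\operatorname{diag}(0,\frac12,\dots,\frac12)$ and $\operatorname{diag}(6,0,\dots,0)$, whose product is zero. The cycle persists under small changes of the coefficients. Thus, for every $n$, there is an open set of real cubics, all having zeros, for which (3) fails on an open set.

**Example 3 (a safeguard is needed).** For the ellipse $f=x^2+15y^2-15$, the point $(15,1)$ lies outside $E$. There $f(\mathbf z)=f(\mathbf z+\mathbf u)=225$, so $r=1$. The quasi-Halley and Halley steps are undefined at this point, whereas (3) and (5) succeed from it.

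## 7. Conclusions

Exact domains of convergence have been obtained for:

- the Newton method (3), on every quadratic equation in $n$ complex unknowns;
- the Newton method (3) and the safeguarded quasi-Halley method (5), on every real equation $P(\mathbf x)=Q(\mathbf y)$ with $P,Q$ convex and differentiable, and hence on every real quadratic equation.

In both settings the method fails only when it starts in an invariant set that contains no solution, and this set is given explicitly. No line search, damping or closeness to a solution is needed for the Newton method.

We have not treated the quasi-Halley method for complex equations. We also do not know whether the factor $6^{n+2}$ in Theorem 2(d) can be replaced by a polynomial in $n$.

## REFERENCES

1. I.K. Argyros, A semilocal convergence analysis for directional Newton methods, *Math. Comp.* **80**(2011), 327–343
2. H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38**(1996), 367–426
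3. A. Cayley, Application of the Newton–Fourier method to an imaginary root of an equation, *Quart. J. Pure Appl. Math.* **16**(1879), 179–185
4. A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* **25**(2015), 1211–1239
5. C. He, W. Gao, B. Jiang, M. Udell and S. Zhang, New results on the Polyak stepsize: tight convergence analysis and universal function classes, arXiv:2512.06231 (2025)
6. R.A. Horn and C.R. Johnson, *Matrix Analysis*, 2nd edition, (Cambridge University Press, 2013)
7. Y. Levin and A. Ben-Israel, Directional Halley and quasi-Halley methods in $n$ variables, in *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, (Elsevier, 2001)
8. Y. Levin and A. Ben-Israel, Directional Newton methods in $n$ variables, *Math. Comp.* **71**(2002), 251–262
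9. C. McMullen, Families of rational maps and iterative root-finding algorithms, *Ann. of Math.* **125**(1987), 467–493
10. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, (Kluwer, 2004)
11. B.T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.* **9**(1969), 14–29
12. B. Polyak and A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, *Optim. Methods Softw.* **35**(2020), 1272–1303
13. B. Reinke, D. Schleicher and M. Stoll, The Weierstrass–Durand–Kerner root finder is not generally convergent, *Math. Comp.* **92**(2023), 839–866
14. E. Schröder, Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen, *Math. Ann.* **2**(1870), 317–365
15. S. Smale, On the efficiency of algorithms of analysis, *Bull. Amer. Math. Soc.* **13**(1985), 87–121
16. J.F. Traub, *Iterative Methods for the Solution of Equations*, (Prentice-Hall, 1964)
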